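\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Trading Factorizations for Iterations in the ADMM-based Interior Point Method, with a Nearly Matching\\ Black-Box Lower Bound}
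\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADMM-based interior point method (ABIP) factorizes one matrix, and its iteration bound grows with a condition number and with $1/\epsilon$. A classical interior point method has neither drawback, but it factorizes at every step. In this paper, we study the range between the two.
First, let the cone have a logarithmically homogeneous self-concordant barrier with parameter $\nu$, and let a central starting point be given, as it is in the self-dual embedding. For every $\phi\in[1,\sqrt\nu]$, we give a variant of ABIP that reduces the duality gap by a factor $\epsilon$ with $\Oh(\phi\log(1/\epsilon))$ factorizations and $\Oh((\nu/\phi)\log(1/\epsilon))$ iterations. No condition number appears. An iteration consists of one back-solve and one proximal step of the barrier, which has a closed form for linear, second-order cone and semidefinite optimization.
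Second, we consider randomized algorithms that access the linear constraints only through weighted projections, computed to inverse-polynomial precision in polynomially conditioned metrics. On an explicit nonsymmetric cone of polynomial dimension, any such algorithm that reaches $\epsilon=1/(10\nu)$ with $p$ factorizations and $q$ solves has $pq=\Omega(\nu/\log^3\nu)$. In this model and at this accuracy, the worst-case number of solves over all cones is therefore $\max\{\nu/p,\sqrt\nu\}$ up to logarithmic factors, for every $p\ge\ln(40\nu)$.
\end{abstract}

\noindent{\bf Keywords:} Conic optimization; ADMM; Interior point method; Matrix factorization; Iteration complexity; Lower bound

\section{Introduction}
We study the primal-dual pair of conic problems
\begin{equation}\label{prob:main}
\text{(P)}\quad
\begin{aligned}
\min&\quad \ip{c}{x}\\ \text{s.t.}&\quad Ax=b\\ &\quad x\in\K
\end{aligned}
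\qquad\qquad
\text{(D)}\quad
\begin{aligned}
\max&\quad \ip{b}{y}\\ \text{s.t.}&\quad A^Ty+s=c\\ &\quad s\in\K^*.
\end{aligned}
\end{equation}
Here $A$ has full row rank, and $\K$ is a closed, convex, pointed cone with nonempty interior. It is equipped with a $\nu$-logarithmically homogeneous self-concordant barrier $F$, which we call a $\nu$-barrier.

Solvers for \eqref{prob:main} rely on two operations of very different cost. A \emph{factorization} forms and decomposes $AH^{-1}A^T$ for a positive definite matrix $H$. A \emph{solve} applies the stored factors to one vector. The short-step interior point method (IPM) uses $\Oh(\sqrt\nu\log(1/\epsilon))$ of each \citep{NN94}. Solvers based on the alternating direction method of multipliers (ADMM), such as SCS \citep{SCS}, factorize once and then perform a number of solves that depends on the data.

The ADMM-based interior point method (ABIP) of \citet{Lin21} follows the central path with ADMM in place of Newton's method. \citet{Deng22} extend it to general cones and bound its iteration count by $\Oh(\kappa_A^2\|Q\|^2\epsilon^{-1}\log(1/\epsilon))$, where $\kappa_A$ is a condition number and $Q$ is the matrix of the self-dual embedding. Their solver falls back on a few Newton steps when progress stalls, and they leave the difficulty at high accuracy as an open problem. This suggests a quantitative question: \emph{given a budget of factorizations, how many solves are necessary and sufficient?}

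Several recent papers also combine barriers with splitting \citep{PG26,ZCV26,ATJZ26}. Linear rates for splitting methods on nonpolyhedral cones are known under conditions such as strict complementarity, with constants that depend on the instance \citep{DLY26,DY26}. The work closest to our algorithm is that of \citet{XF24}; see also \citet{XF26}. They show that rescaling by the barrier Hessian at a point near the central path improves the level-set geometry that governs the restarted primal-dual hybrid gradient method. They obtain that point from an IPM.

On the interior point side, the reuse of factorizations goes back to the low-rank updates of \citet{Kar84}. Such updates underlie fast algorithms for semidefinite optimization \citep{JKLPS20,HJSTZ22}, and they depend on the algebraic form of the barrier. \citet{CG23} keep a preconditioner for several steps of a regularized IPM. For functions with Lipschitz Hessians, a related trade-off is studied under the name of lazy Hessians \citep{DCJ23,ZCLZ26}. We are not aware of earlier matching bounds on factorizations and solves in terms of $\nu$ alone.

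\paragraph{Contributions.}
First, we give a version of ABIP that changes its metric once per outer iteration. From a central starting point and for any $\phi\in[1,\sqrt\nu]$, it reduces the gap by a factor $\epsilon$ with
\[
\Oh\big(\phi\log(1/\epsilon)\big)\ \text{factorizations}\qquad\text{and}\qquad \Oh\big((\nu/\phi)\log(1/\epsilon)\big)\ \text{solves and proximal steps}
\]
(Theorem~\ref{thm:upper}). With exact solves, its output is strictly primal and dual feasible. The choice $\phi=\sqrt\nu$ gives the counts of the short-step IPM. The choice $\phi=1$ needs one factorization each time the barrier parameter $\mu$ is divided by four. The main point of the analysis is that the inner loop need not return to a neighborhood of the central path. It only has to make the residual small in the metric that is about to be discarded.

Second, we show that this trade-off is optimal up to logarithmic factors for general cones, at accuracy $\epsilon=1/(10\nu)$, in a black-box model (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). The algorithm knows the cone and may choose any polynomially conditioned metrics, but it sees $A$ only through solves of inverse-polynomial precision. It need not follow a path or use the barrier. The hard cone is a homogeneous section of a semidefinite cone. It is not symmetric, and we claim no lower bound for linear, second-order cone or semidefinite optimization with their standard barriers.

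\paragraph{Organizing the paper.}
Section~\ref{sec:upper} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bound. Two technical proofs are placed in the appendices.

\paragraph{Notation and terminology.}
For $H\succ0$, let $\ip{x}{y}_H=\ip{x}{Hy}$, with norm $\|\cdot\|_H$. The projection onto a subspace $L$ in this norm is $\Pi^L_H$, or $\Pi_H$ when $L$ is clear. For $x\in\inte\K$, the norms $\|\cdot\|_x$ and $\|\cdot\|_x^*$ are defined by $\nabla^2F(x)$ and its inverse. An unmarked norm is the Euclidean or Frobenius norm. We use the following standard facts for $x,y\in\inte\K$ \citep{NN94,Nes18}. The dual statements come from applying the primal ones to the conjugate barrier $F_*$ on $\K^*$.
\begin{itemize}
\item[(B1)] $\nabla F(tx)=\nabla F(x)/t$ for $t>0$, and $\nabla^2F(x)x=-\nabla F(x)\in\inte\K^*$. Moreover $\ip{-\nabla F(x)}{x}=\nu$ and $\|x\|_x=\|\nabla F(x)\|_x^*=\sqrt\nu$.
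\item[(B2)] If $\|u\|_x\le1$ then $x+u\in\K$. If $\|v\|_x^*\le1$ then $-\nabla F(x)+v\in\K^*$. Consequently $\|u\|_x\le\ip{-\nabla F(x)}{u}$ for $u\in\K$, and $\|v\|_x^*\le\ip{v}{x}$ for $v\in\K^*$.
\item[(B3)] If $r$ is $\|y-x\|_x$ or $\|\nabla F(y)-\nabla F(x)\|_x^*$, then $\ip{\nabla F(y)-\nabla F(x)}{y-x}\ge r^2/(1+r)\ge r-1$.
\end{itemize}

\section{ABIP with refactorization}\label{sec:upper}

\paragraph{Centered problems.}
Let $x^0\in\inte\K$ and $s^0=-\nabla F(x^0)$, and let $L$ be a subspace. We work with
\begin{equation}\label{prob:centered}
\min\ \{\ip{s^0}{x}:\ x\in(x^0+L)\cap\K\},
\end{equation}
whose dual feasible set is $(s^0+L^\perp)\cap\K^*$. Up to a constant in the objective, this is \eqref{prob:main} with $L=\ker A$ when the central point at $\mu=1$ is known. Both sides are strictly feasible. Hence for each $\mu>0$ there is a unique central pair $x(\mu)\in x^0+L$, $s(\mu)\in s^0+L^\perp$ with $s(\mu)=-\mu\nabla F(x(\mu))$. For $x\in x^0+L$ and $s\in s^0+L^\perp$, orthogonality gives
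\begin{equation}\label{eq:gap}
\ip{x}{s}=\ip{s^0}{x}+\ip{s}{x^0}-\nu .
\end{equation}
Thus the duality gap is an affine function of the pair, and its initial value is $\nu$.

\paragraph{HSD embedding.}
Every problem \eqref{prob:main} leads to a centered one through the homogeneous self-dual (HSD) embedding \citep{YTM94}, in the form used by \citet[Section~2]{Deng22}. Initialize the embedding at $x^0\in\inte\K$, $s^0=-\nabla F(x^0)$ and $\tau=\kappa=\theta=1$. Skew-symmetry shows that all solutions of its linear equations satisfy
\[
\ip{s^0}{x}+\tau+\ip{x^0}{s}+\kappa=(\nu+1)(1+\theta).
\]
The coefficient vector on the left is the negative gradient of $F(x)-\ln\tau+F_*(s)-\ln\kappa$ at the initial point. So the embedding, which minimizes $\theta$, has the form \eqref{prob:centered} in the variables $(x,\tau,s,\kappa)$, with parameter $2\nu+2$. Its optimal $\theta$ is zero, and reducing its gap by a factor $\epsilon$ gives $\theta\le2\epsilon$.

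\subsection{Algorithmic development}
Fix $\phi\in[1,\sqrt\nu]$ and set
\begin{equation}\label{eq:param}
\gamma=\Big(1-\frac1{2\phi}\Big)^2\in\Big[\frac14,1\Big),\qquad \mu_k=\gamma^k,\qquad \Delta=\frac{\nu}{\phi^2}\in[1,\nu],\qquad T=\lceil3072\,\Delta\rceil .
\end{equation}
We make no attempt to optimize constants.

\paragraph{Outer loop.}
Iteration $k$ starts from $x_k\in\inte\K$ and $s_k=-\mu_k\nabla F(x_k)$. This pair may violate the linear constraints. We factorize for $H_k=\nabla^2F(x_k)$, and abbreviate $\|\cdot\|_{x_k}$ to $\|\cdot\|_k$ and $\Pi_{H_k}$ to $\Pi_k$.

\paragraph{Inner loop.}
We split the barrier problem at $\mu_{k+1}$ into its linear part and its barrier part, with penalty matrix $\mu_kH_k$. Define
\begin{align}
\prox_k(z)&=\argmin_x\ \Big\{\gamma F(x)+\tfrac12\|x-z\|_k^2\Big\},\label{eq:prox}\\
\tilde x_k(z)&=x^0+\Pi_k\big(2\prox_k(z)-z-x^0-\mu_k^{-1}H_k^{-1}s^0\big),\label{eq:lin}\\
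\T_k(z)&=z+2\big(\tilde x_k(z)-\prox_k(z)\big).\label{eq:PR}
\end{align}
This is the Peaceman--Rachford map, that is, an ADMM step with relaxation parameter two. It is the composition of the reflection $2\prox_k-I$ with an affine isometry, so it is nonexpansive in $\|\cdot\|_k$. We run it with Halpern's anchoring, as \citet{HPR} do for linear optimization. The anchor is $z_0=0$. By (B1) we have $\prox_k(0)=\sqrt\gamma\,x_k$, which is the rescaled warm start of \citet{Lin21}.

\paragraph{Output.}
The primal and dual residuals at the end of the inner loop are
\begin{equation}\label{eq:res}
r^p_k=(I-\Pi_k)(x_{k+1}-x^0),\qquad r^d_k=H_k\Pi_kH_k^{-1}(s_{k+1}-s^0).
\end{equation}
They satisfy
\begin{equation}\label{eq:resprop}
x_{k+1}-r_k^p\in x^0+L,\qquad s_{k+1}-r_k^d\in s^0+L^\perp,\qquad \ip{r_k^p}{r_k^d}=0 .
\end{equation}
The corrected points in \eqref{eq:resprop} may lie outside the cones. We will show that a running average of them lies inside. Algorithm~\ref{alg} collects the steps.

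\begin{algorithm}[ht]
\SetAlgoNoLine
\caption{ABIP with refactorization}\label{alg}
Set $(x_0,s_0)=(\bar x_0,\bar s_0)=(x^0,s^0)$ and $k=0$\;
\While{$\mu_k>\epsilon/4$}{
Factorize for $H_k=\nabla^2F(x_k)$ and set $z_0=0$\;
\For{$i=0,\dots,T-1$}{$z_{i+1}=\frac{i+1}{i+2}\,\T_k(z_i)$\;}
$x_{k+1}=\prox_k(z_T)$ and $s_{k+1}=-\mu_{k+1}\nabla F(x_{k+1})$\;
$(\bar x_{k+1},\bar s_{k+1})=\frac78(x_{k+1}-r^p_k,\ s_{k+1}-r^d_k)+\frac18(\bar x_k,\bar s_k)$\;
$k\leftarrow k+1$\;
}
\Return $(\bar x_k,\bar s_k)$\;
\end{algorithm}

\subsection{Convergence analysis}
The analysis has three steps. We first bound the distance between two pairs in terms of their failure to be orthogonal. We then control the distance from the current iterate to \emph{all} later targets on the central path at once. Finally, we show that the averages are feasible.

The identity behind the first step is familiar in the case of two central pairs; see \citet{Per23} for symmetric cones. Here neither pair has to be feasible.

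\begin{proposition}\label{prop:dist}
Let $x,x'\in\inte\K$, $\mu>0$ and $\alpha\in(0,1]$. Put $s=-\mu\nabla F(x)$ and $s'=-\alpha^2\mu\nabla F(x')$. Then
\[
\max\Big\{\|x'-x\|_x,\ \frac{\|s'-s\|_x^*}{\mu}\Big\}\le1+(1-\alpha)\sqrt\nu+(1-\alpha)^2\nu-\frac{\ip{x'-x}{s'-s}}{\mu}.
\]
\end{proposition}
\begin{proof}
Let $y=x'/\alpha$, so that $\nabla F(y)=-s'/(\alpha\mu)$. Let $B=\ip{\nabla F(y)-\nabla F(x)}{y-x}$. Since $\ip xs=\nu\mu$ and $\ip{x'}{s'}=\alpha^2\nu\mu$,
\[
\alpha B=\frac{\ip{s'}{x}+\ip{s}{x'}}{\mu}-2\alpha\nu=(1-\alpha)^2\nu-\frac{\ip{x'-x}{s'-s}}{\mu}.
\]
Now write
\[
x'-x=\alpha(y-x)-(1-\alpha)x,\qquad \frac{s'-s}{\mu}=-\alpha\big(\nabla F(y)-\nabla F(x)\big)+(1-\alpha)\nabla F(x).
\]
By (B1) and (B3), each of the two norms is at most $\alpha(1+B)+(1-\alpha)\sqrt\nu$.
\end{proof}

For a pair $w=(x,s)$, let $|w|_k=\max\{\|x\|_k,\|s\|_k^*/\mu_k\}$. Write $w_k=(x_k,s_k)$ and $w_k^*=(x(\mu_k),s(\mu_k))$. We use the following result of \citet{Lie21}. If $\T$ is nonexpansive on a Hilbert space, $\T z^*=z^*$, and $z_{i+1}=\frac1{i+2}z_0+\frac{i+1}{i+2}\T z_i$, then
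\begin{equation}\label{eq:halpern}
\tfrac12\|z_i-\T z_i\|\le\frac{\|z_0-z^*\|}{i+1}.
\end{equation}
A direct induction also gives $\|z_i-z^*\|\le\|z_0-z^*\|$.

To cover inexact solves later, we call outer iteration $k$ \emph{accurate} if its computed $z_T$ is within $1/256$, in $\|\cdot\|_k$, of the point that exact solves would produce from the same $x_k$. In the next two propositions, the residuals and averages are defined by the exact formulas \eqref{eq:res}.

\begin{proposition}\label{prop:invariant}
Suppose that outer iterations $0,\dots,k-1$ are accurate. Then
\begin{equation}\label{eq:inv}
|w^*_{k+j}-w_k|_k\le3\cdot2^j\Delta\qquad\text{for all }j\ge1 .
\end{equation}
If iteration $k$ is accurate as well, then
\begin{equation}\label{eq:step}
|(r_k^p,r_k^d)|_k\le\frac1{128}\qquad\text{and}\qquad|w_{k+1}-w_k|_k\le19\Delta .
\end{equation}
\end{proposition}
\begin{proof}
For $\alpha=\gamma^{j/2}$ we have $1-\alpha\le j/(2\phi)$, and therefore
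\begin{equation}\label{eq:base}
1+(1-\alpha)\sqrt\nu+(1-\alpha)^2\nu\le(1+j+j^2)\Delta\le2\cdot2^j\Delta .
\end{equation}
For $k=0$, both pairs in \eqref{eq:inv} are feasible. The inner product in Proposition~\ref{prop:dist} then vanishes, which proves \eqref{eq:inv}. Now assume \eqref{eq:inv} for $k$, and let iteration $k$ be accurate.

\textit{Step 1: proof of \eqref{eq:step}.}
For any $z$, put $x=\prox_k(z)$ and $s=-\mu_{k+1}\nabla F(x)$. The optimality condition of \eqref{eq:prox} reads $z=x-\mu_k^{-1}H_k^{-1}s$. Substituting it in \eqref{eq:lin} gives
\begin{equation}\label{eq:fpr}
\tfrac12\big(z-\T_k(z)\big)=(I-\Pi_k)(x-x^0)-\mu_k^{-1}\Pi_kH_k^{-1}(s-s^0).
\end{equation}
Hence $z^*=x(\mu_{k+1})-\mu_k^{-1}H_k^{-1}s(\mu_{k+1})$ is a fixed point of $\T_k$. By (B1), $x_k-\mu_k^{-1}H_k^{-1}s_k=0$. Thus
\begin{equation}\label{eq:zstar}
\|z^*\|_k\le2\,|w^*_{k+1}-w_k|_k\le12\Delta .
\end{equation}
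The two terms in \eqref{eq:fpr} are $H_k$-orthogonal. At $z=z_T$ their norms are $\|r_k^p\|_k$ and $\|r_k^d\|_k^*/\mu_k$. By \eqref{eq:halpern} and accuracy, each is at most $12\Delta/T+1/256\le1/128$.

Both $\prox_k$ and $\prox_k-I$ are nonexpansive, so
\[
|w_{k+1}-w_{k+1}^*|_k\le\|z_T-z^*\|_k\le12\Delta+1/256\le13\Delta.
\]
Adding $|w^*_{k+1}-w_k|_k\le6\Delta$ completes \eqref{eq:step}.

\textit{Step 2: proof of \eqref{eq:inv} for $k+1$.}
Fix $j\ge1$ and let $(x',s')=w^*_{k+1+j}$. We measure the distance to this target in the old metric, using \eqref{eq:inv} with $j+1$:
\[
|w_{k+1}-(x',s')|_k\le19\Delta+6\cdot2^j\Delta\le16\cdot2^j\Delta .
\]
By \eqref{eq:resprop}, $x_{k+1}-r_k^p-x'\in L$ and $s_{k+1}-r_k^d-s'\in L^\perp$. Expanding their inner product gives
\[
\ip{x_{k+1}-x'}{s_{k+1}-s'}=\ip{r_k^p}{s_{k+1}-s'}+\ip{x_{k+1}-x'}{r_k^d}.
\]
The right side has absolute value at most $2\cdot\frac1{128}\cdot16\cdot2^j\Delta\mu_k\le2^j\Delta\mu_{k+1}$. The left side does not involve any metric. We can therefore insert this bound in Proposition~\ref{prop:dist}, applied at $x_{k+1}$. Together with \eqref{eq:base}, it gives $|w^*_{k+1+j}-w_{k+1}|_{k+1}\le3\cdot2^j\Delta$.
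\end{proof}

\begin{proposition}\label{prop:feasible}
Suppose that outer iterations $0,\dots,k-1$ are accurate. Then $\bar x_k\in x^0+L$, $\bar s_k\in s^0+L^\perp$, and
\[
\bar x_k-\tfrac78x_k\in\K,\qquad \bar s_k-\tfrac78s_k\in\K^*,\qquad\ip{\bar x_k}{\bar s_k}\le4\nu\mu_k .
\]
\end{proposition}
\begin{proof}
We use induction on $k$; the case $k=0$ is clear. The linear constraints follow from \eqref{eq:resprop}. Next,
\[
\bar x_{k+1}-\tfrac78x_{k+1}=\tfrac18\big(\bar x_k-\tfrac78x_k\big)+\tfrac7{64}\big(x_k-8r_k^p\big).
\]
This lies in $\K$ by \eqref{eq:step} and (B2). The dual inclusion is proved in the same way.

Since $|w_{k+1}|_k\le\sqrt\nu+19\Delta\le20\nu$, relations \eqref{eq:resprop} and \eqref{eq:step} give
\[
\ip{x_{k+1}-r_k^p}{s_{k+1}-r_k^d}\le\nu\mu_{k+1}+\tfrac{40}{128}\nu\mu_k\le\tfrac94\nu\mu_{k+1}.
\]
The gap is affine by \eqref{eq:gap}. Therefore $\ip{\bar x_{k+1}}{\bar s_{k+1}}\le\frac{63}{32}\nu\mu_{k+1}+\frac12\nu\mu_k\le4\nu\mu_{k+1}$.
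\end{proof}

\begin{theorem}\label{thm:upper}
Let $F$ be a $\nu$-barrier, $\phi\in[1,\sqrt\nu]$ and $\epsilon\in(0,1]$. With exact solves and proximal steps, Algorithm~\ref{alg} returns a strictly feasible primal-dual pair for \eqref{prob:centered} with gap at most $\epsilon\nu$. It uses at most $\lceil\phi\ln(4/\epsilon)\rceil$ factorizations and $\Oh((\nu/\phi)\ln(4/\epsilon))$ solves and proximal steps. The hidden constant is absolute.
\end{theorem}
\begin{proof}
All outer iterations are accurate, so Proposition~\ref{prop:feasible} gives strict feasibility and the gap bound. Since $\mu_k\le e^{-k/\phi}$, there are at most $\lceil\phi\ln(4/\epsilon)\rceil$ outer iterations. Each uses one factorization, $T+2$ solves and $T+1$ proximal steps, where $T=\Oh(\nu/\phi^2)$.
\end{proof}

Table~\ref{tab} compares this bound with the earlier ones.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
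\begin{tabular}{l|c|c}
\hline
Algorithm & Factorizations & Solves\\ \hline
ABIP \citep{Deng22} & $1$ & $\Oh(\kappa_A^2\|Q\|^2\epsilon^{-1}\log(1/\epsilon))$\\
Short-step IPM & $\Oh(\sqrt\nu\log(1/\epsilon))$ & $\Oh(\sqrt\nu\log(1/\epsilon))$\\
Algorithm~\ref{alg}, $\phi=1$ & $\Oh(\log(1/\epsilon))$ & $\Oh(\nu\log(1/\epsilon))$\\
Algorithm~\ref{alg}, $1\le\phi\le\sqrt\nu$ & $\Oh(\phi\log(1/\epsilon))$ & $\Oh((\nu/\phi)\log(1/\epsilon))$\\ \hline
\end{tabular}
\caption{Work needed to reduce $\mu$ from $1$ to $\epsilon$ on a general cone.}\label{tab}
\end{table}

\subsection{Solving the linear system}
For $L=\ker A$ we have
\begin{equation}\label{eq:proj}
\Pi_Hg=g-H^{-1}A^T(AH^{-1}A^T)^{-1}Ag .
\end{equation}
So a projection costs one back-solve once $AH^{-1}A^T$ is factorized.

For the HSD embedding, the metric is block diagonal, with blocks $H_x$ and $H_s$ for $x$ and $s$. Its subspace is obtained from $\ker A\times\operatorname{range}A^T$ by adding a constant number of known directions and equations. Hence one factorization for the embedding amounts to factorizing $AH_x^{-1}A^T$ and $AH_sA^T$, and one projection takes $\Oh(1)$ back-solves.

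The algorithm needs neither exact solves nor extremely ill-conditioned metrics. The next result is proved in Appendix~\ref{app:inexact}.

\begin{proposition}\label{prop:inexact}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Suppose that each $\Pi_Hg$ in Algorithm~\ref{alg} is computed with $H$-norm error at most $\delta\|g\|_H$, where $\delta\le c_0\epsilon^2/\nu^2$. Then the objective value of the computed output is within $2\epsilon\nu$ of the optimal value of \eqref{prob:centered}. Every metric used satisfies $\Lambda^{-1}H_0\preceq H_k\preceq\Lambda H_0$ with $\Lambda=(24\nu/\epsilon)^2$.
\end{proposition}

\subsection{Solving the proximal problem}
Problem \eqref{eq:prox} does not involve $A$, and it separates over the factors of a product cone. Consider products of nonnegative orthants, second-order cones and semidefinite cones with their standard barriers. For these, $W=H_k^{1/2}$ is an automorphism of $\K$ and $F(Wx)-F(x)$ is constant. For a semidefinite block, for example, $WZ=X_k^{-1/2}ZX_k^{-1/2}$. Therefore
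\[
\prox_k(z)=W^{-1}\argmin_u\big\{\gamma F(u)+\tfrac12\|u-Wz\|^2\big\},
\]
and the closed forms of \citet{Lin21} and \citet[Section~2.4]{Deng22} apply unchanged.

Suppose that a factorization costs $C_f$ operations and an inner iteration costs $C_s\le C_f$. With $\phi=\max\{1,\sqrt{\nu C_s/C_f}\}$, Theorem~\ref{thm:upper} gives a total cost of
\[
\Oh\big((C_f+\sqrt{\nu C_fC_s})\ln(4/\epsilon)\big).
\]
The corresponding bound for the short-step IPM has $\sqrt\nu\,C_f$ in place of the first factor.

\section{A lower bound for general cones}\label{sec:lower}

\paragraph{The model.}
The algorithm knows $\K$, $F$ and $x^0$, but not the subspace $L$ in \eqref{prob:centered}. It may be randomized, and its own computations are free. Fix $\delta\in(0,1/2]$ and $\Lambda\ge1$. In one \emph{solve}, the algorithm submits a vector $g$ and a symmetric matrix $H$ with
\[
\Lambda^{-1}\nabla^2F(x^0)\preceq H\preceq\Lambda\nabla^2F(x^0).
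\]
It receives an \emph{admissible} answer, meaning a vector $y$ with $\|y-\Pi_H^Lg\|_H\le\delta\|g\|_H$. The number of \emph{factorizations} is the number of distinct matrices submitted. In particular, all earlier factorizations remain available.

We call the algorithm \emph{successful} if, for every $L$ and every rule for choosing admissible answers, it estimates the optimal value with error less than $1/4$, with probability at least $2/3$. The model covers methods that use $A$ only through \eqref{eq:proj}. It does not cover methods that inspect the entries of $A$ or of its factors.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\nu=2d+1$, $\delta\in(0,1/2]$ and $\Lambda\ge1$. There are an explicit cone $\K$ of dimension polynomial in $\nu$, $\Lambda$ and $1/\delta$, a $\nu$-barrier $F$, and a point $x^0$ with the following property. Every successful algorithm that uses at most $p$ factorizations and $q$ solves satisfies
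\[
\min\{p,q\}\cdot q\ >\ \frac{d}{256\,h^2w},\qquad\text{where } h=\lceil36\ln(50d)\rceil\ \text{ and }\ w=\lceil\log_2(2/\delta)\rceil .
\]
\end{theorem}

The hard subspace describes a flow along a line that has a side exit, or \emph{leak}, at every position. The conic constraint makes leaks so expensive that a full unit of flow can be sent only if the far end of the line is open. In a quadratic metric chosen in advance, however, leaks are cheaper than the line. A solve then sees only about $w$ new positions. A new metric may help to cross the current stage of the line, but not the next one.

Chain constructions are classical in oracle complexity \citep{NY83}, and hiding a chain in random directions is the standard way to treat randomized algorithms \citep{WS16}. The additional ingredient here is a norm that has a barrier with parameter $\Oh(d)$ and yet differs from every Euclidean norm by a factor $\Omega(d)$. It is a vector-valued form of the max-norm of matrices \citep{SS05}.

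\subsection{The cone}
Let $U,V$ be symmetric $d\times d$ matrices, and let $Y=[Y_1,\dots,Y_N]$ with $Y_j\in\R^{d\times d}$. Define
\begin{gather*}
\C=\left\{(U,V,Y):\ \begin{bmatrix}U&Y\\Y^T&I_N\otimes V\end{bmatrix}\succeq0\right\},\\
G(U,V,Y)=-\ln\det\Big(U-\sum_{j}Y_jV^{-1}Y_j^T\Big)-\ln\det V .
\end{gather*}
The next fact belongs to the theory of homogeneous cones \citep{GT98}. Appendix~\ref{app:barrier} gives a direct proof.

\begin{proposition}\label{prop:barrier}
For every $N$, the function $G$ is a $2d$-barrier for $\C$. At $(I,I,0)$, its gradient is $-(I,I,0)$ and its Hessian is the quadratic form $\|U\|^2+\|V\|^2+2\|Y\|^2$.
\end{proposition}

We take $\K=\C\times\R_+$ with points $(U,V,Y,\xi)$, and set $F=G-\ln\xi$ and $x^0=s^0=(I,I,0,1)$. Put
\begin{equation}\label{eq:N}
\lambda=2\Lambda,\qquad \eta=\frac{\delta^2}{40d^2\lambda},\qquad N=\left\lceil\frac{300\lambda^2d^8}{\eta^2}\right\rceil .
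\end{equation}
Every permitted metric then satisfies $\lambda^{-1}I\preceq H\preceq\lambda I$.

For $M\in\R^{d\times d}$ and $\theta\in\R^N$, write $\theta\otimes M=[\theta_1M,\dots,\theta_NM]$. We also regard this as a vector of the whole space whose other components are zero. Let $Y[i,j]\in\R^N$ list the $(i,j)$ entries of $Y_1,\dots,Y_N$. We need two properties of $\C$:
\begin{gather}
\big(\|\theta\|uu^T,\ \|\theta\|vv^T,\ \theta\otimes uv^T\big)\in\C\qquad\text{for all }u,v\in\R^d,\ \theta\in\R^N,\label{eq:C1}\\
\|Y[i,j]\|^2\le U_{ii}V_{jj}\qquad\text{for all }(U,V,Y)\in\C.\label{eq:C2}
\end{gather}
For \eqref{eq:C1}, the quadratic form of the block matrix has the shape $\|\theta\|a^2+2a\ip\theta\beta+\|\theta\|\|\beta\|^2$ with $a\in\R$ and $\beta\in\R^N$, which is nonnegative. For \eqref{eq:C2}, restrict the block matrix to row $i$ of $U$ and row $j$ of each copy of $V$.

\subsection{The hard subspaces}
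Suppose that Theorem~\ref{thm:lower} fails for some successful algorithm. It must make at least one solve, because $L=\{0\}$ and the whole space give the optimal values $\nu$ and $0$. Replacing $p$ by $\min\{p,q\}$, we may assume $1\le p\le q$ and $256\,pq\,h^2w\le d$. Set
\[
R=2p,\qquad \ell=\lceil qw/p\rceil\le 2qw/p,\qquad P=R\ell .
\]
Then
\begin{equation}\label{eq:budget}
32R^2h^2\ell\le d\qquad\text{and}\qquad p\ell+qw\le P .
\end{equation}

We divide the \emph{positions} $1,\dots,P$ into $R$ consecutive \emph{stages} of length $\ell$. All the following choices are uniform and independent.
\begin{itemize}
\item For each stage $\sigma$ and each $c\in\{1,\dots,h\}$, draw $u_{\sigma,c},v_{\sigma,c}\in\{\pm1\}^d$, and draw $E_{\sigma,c}$ from the $d^2$ matrix units. These are the \emph{patterns} of the stage.
\item For each index $\alpha=(r,c,\pm)$ with $r$ a position, draw a \emph{direction} $\theta_\alpha\in\{\pm N^{-1/2}\}^N$.
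\end{itemize}
For $r$ in stage $\sigma$, define
\begin{equation}\label{eq:M}
M_{r,c,+}=\frac{u_{\sigma,c}v_{\sigma,c}^T}{2Rh\sqrt\ell},\qquad M_{r,c,-}=4Rh\sqrt\ell\,E_{\sigma,c},\qquad e_\alpha=\theta_\alpha\otimes M_\alpha .
\end{equation}
By \eqref{eq:budget}, there are at most $d$ indices, and $1\le\|e_\alpha\|=\|M_\alpha\|\le d$.

Let $L^{\rm open}$ consist of all $(U,V,Y,\xi)$ with $\diag U=\diag V=0$ and
\begin{equation}\label{eq:L}
Y=\sum_{r=1}^P\sum_{c=1}^h\big(f_r\,e_{r,c,+}+J_{r,c}\,e_{r,c,-}\big),\qquad \xi=-f_1 .
\end{equation}
Here the flows $f_1,\dots,f_{P+1}$ and the leaks $J_{r,c}$ range over all real solutions of
\[
f_r=f_{r+1}+\sum_cJ_{r,c},\qquad r=1,\dots,P.
\]
For $a\le P$, let $L_a\subseteq L^{\rm open}$ be the subspace on which all flows and leaks with index $r>a$ vanish. Put $L^{\rm closed}=L_P$. The subspace $L_a$ depends only on the directions at positions up to $a$ and on the patterns of their stages.

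We will work on the event
\begin{equation}\label{eq:E0}
|\ip{\theta_\alpha}{\theta_\beta}|\le\eta\qquad\text{for all }\alpha\ne\beta .
\end{equation}
On this event, the Gram matrices of the families $\{\theta_\alpha\}$ and $\{e_\alpha/\|e_\alpha\|\}$ have all their eigenvalues in $[1/2,2]$, because $d\eta\le1/2$.

\begin{proposition}\label{prop:values}
Assume \eqref{eq:E0}. The optimal value of \eqref{prob:centered} is $2d$ for $L^{\rm open}$, and it is at least $2d+1/2$ for $L^{\rm closed}$.
\end{proposition}
\begin{proof}
A feasible point has unit diagonals in $U$ and $V$, and $\xi=1-f_1\ge0$. Its objective value is $2d+\xi$.

For $L^{\rm open}$, take all flows equal to one and all leaks equal to zero. Then
\[
Y=\sum_{\sigma,c}\vartheta_{\sigma,c}\otimes u_{\sigma,c}v_{\sigma,c}^T,\qquad\text{where }\ \vartheta_{\sigma,c}=\frac1{2Rh\sqrt\ell}\sum_{r\in\sigma}\theta_{r,c,+}\ \text{ and }\ \|\vartheta_{\sigma,c}\|\le\frac1{Rh}.
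\]
Summing \eqref{eq:C1} over $(\sigma,c)$ gives a point of $\C$ in which $U$ and $V$ have a constant diagonal of at most one. Adding a multiple of $(I,I,0)$ yields a feasible point with $\xi=0$.

For $L^{\rm closed}$, take any feasible point. Fix $(\sigma,c)$, and let $(i,j)$ be the nonzero entry of $E_{\sigma,c}$. By \eqref{eq:C2}, the Gram bound and the Cauchy--Schwarz inequality,
\[
1\ge\|Y[i,j]\|^2\ge\frac12\cdot16R^2h^2\ell\sum_{r\in\sigma}J_{r,c}^2\ge8R^2h^2\Big(\sum_{r\in\sigma}J_{r,c}\Big)^2 .
\]
Since $f_{P+1}=0$, summing over the $Rh$ pairs gives $f_1=\sum_{r,c}J_{r,c}\le1/2$.
\end{proof}

\subsection{Answering the solves}
We answer the algorithm without deciding whether the line is open or closed. We keep a \emph{front} $a$, initially zero, and treat a solve $(H,g)$ as follows.
\begin{enumerate}
\item If $H$ has not been submitted before, let $a'$ be the smallest multiple of $\ell$ with $a'\ge a$. Otherwise let $a'=a$.
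\item Move the front to $a'+w$, and return $\Pi_H^{L_{a'+w}}g$.
\end{enumerate}
By \eqref{eq:budget}, the front never exceeds $P$. The random data can be drawn as the front reaches them. Therefore, when a solve is submitted, the directions at positions beyond $a$ are independent of the past and of $(H,g)$. The same holds for the patterns of the stages that lie entirely beyond $a$. By scaling, we assume $\|g\|_H=1$.

For a metric $H$, define a positive definite quadratic form on $\R^{d\times d}$ by
\[
Q_H(M)=\E_\theta\|\theta\otimes M\|_H^2,\qquad \theta\text{ uniform in }\{\pm N^{-1/2}\}^N.
\]
Fix an orthonormal basis $\mathcal B$ of the $(U,V,\xi)$ coordinates. It has at most $3d^2$ elements.

\begin{proposition}\label{prop:good}
With probability at least $0.9$, property \eqref{eq:E0} and the following two properties hold.
\begin{itemize}
\item[\textup{(a)}] Let $(H,g)$ be submitted at front $a$, and let $\alpha$ be an index at a position beyond $a$. Then
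\[
\big|\|e_\alpha\|_H^2-Q_H(M_\alpha)\big|\le\eta,\qquad|\ip{e_\alpha}{y}_H|\le\eta\quad\text{for all }y\in\{g\}\cup\mathcal B\cup\{e_\beta:\beta\ne\alpha\}.
\]
\item[\textup{(b)}] Let $H$ be first submitted at front $a$, and let $\sigma$ be a stage entirely beyond $a$. Then there are $c,c'$ with $Q_H(M_{r,c,+})\ge4\,Q_H(M_{r,c',-})$ for all $r\in\sigma$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), condition on the past, on all patterns, and on all directions other than $\theta_\alpha$. Each listed $y$ has $\|Hy\|\le\lambda d$, so
\[
\E\ip{e_\alpha}{y}_H^2\le\frac{\|M_\alpha\|^2\|Hy\|^2}{N}\le\frac{\lambda^2d^4}{N}.
\]
Also $\|e_\alpha\|_H^2=\theta_\alpha^TB\theta_\alpha$ for a symmetric $N\times N$ matrix $B$ with spectral norm at most $\lambda d^2$. Its variance is at most $2\|B\|^2/N^2\le2\lambda^2d^4/N$. The inner products in \eqref{eq:E0} have second moment $1/N$. Since $q\le d$, properties \eqref{eq:E0} and (a) consist of at most $6d^4$ inequalities. By Chebyshev's inequality and \eqref{eq:N}, the probability that one of them fails is at most $12\lambda^2d^8/(N\eta^2)\le0.04$.

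For (b), let $t$ be the sum of $Q_H(E)$ over the $d^2$ matrix units $E$. By Markov's inequality, a random matrix unit has $Q_H(E)\le2t/d^2$ with probability at least $1/2$.

Next let $Z=Q_H(uv^T)$ for random sign vectors $u,v$. The products $u_iv_j$ are orthonormal random variables, so $\E Z=t$. For $B\succeq0$ we have $\E(u^TBu)^2\le3(\tr B)^2$. Applying this first to $u$ and then to $v$ gives $\E Z^2\le9t^2$. By the Paley--Zygmund inequality, $Z\ge t/2$ with probability at least $1/36$.

Hence, except with probability $2e^{-h/36}\le1/(25d)$, the stage contains a pattern of each kind. For these two patterns, \eqref{eq:M} and \eqref{eq:budget} give
\[
\frac{Q_H(M_{r,c,+})}{Q_H(M_{r,c',-})}\ge\frac{t/(8R^2h^2\ell)}{32R^2h^2\ell\,t/d^2}=\Big(\frac{d}{16R^2h^2\ell}\Big)^2\ge4 .
\]
There are at most $pR\le d$ pairs $(H,\sigma)$, so (b) fails with probability at most $0.04$.
\end{proof}

\begin{proposition}\label{prop:admissible}
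On the event of Proposition~\ref{prop:good}, every answer is admissible for both $L^{\rm open}$ and $L^{\rm closed}$.
\end{proposition}
\begin{proof}
Let $L$ be either subspace. Fix a solve $(H,g)$, and let $x=\Pi_H^Lg$. Then $\|x\|_H\le1$ and $\|x\|\le\sqrt\lambda$.

We expand vectors in the linearly independent family $\mathcal B\cup\{e_\alpha\}$, and write $|\cdot|_1$ for the $\ell_1$-norm of the coefficients. The coefficients $x_\alpha$ of $x$ on the $e_\alpha$ are its flows and leaks in \eqref{eq:L}. The Gram bound gives $\sum_\alpha x_\alpha^2\le2\lambda$. Hence
\[
\sum_\alpha|x_\alpha|\le d\sqrt\lambda\qquad\text{and}\qquad|x|_1\le3d\sqrt\lambda .
\]
Put $\zeta=4d^2\lambda\eta=\delta^2/10$.

Let $a'<r\le a'+w$. The stage of $r$ was entirely beyond the front when $H$ was first submitted, so (b) provides indices $c,c'$. Let $t_r$ be the part of the expansion of $x$ formed by the leaks at $r$ and all terms at later positions. Define
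\[
y_r=t_r-f_r\,e_{r,c',-}.
\]
In $x-y_r$, all the flow that reaches position $r$ leaves through leak $c'$. Thus $x-y_r\in L_r$, and so $y_r\in L$. Moreover $|y_r|_1\le\sum_\alpha|x_\alpha|\le d\sqrt\lambda$. We also set $y_{a'}=x$.

\textit{Step 1: an upper bound on $\|y_r\|_H$.}
Since $x$ is the projection of $g$ and $y_r\in L$, we have $\ip{x-g}{y_r}_H=0$. The expansions of $x-t_r$ and $y_r$ have disjoint supports, and that of $y_r$ lies beyond $a$. So (a) gives
\[
|\ip{t_r}{y_r}_H|=|\ip{x-t_r-g}{y_r}_H|\le\eta\,(3d\sqrt\lambda+1)\,d\sqrt\lambda\le\zeta .
\]
Using $t_r-y_r=f_re_{r,c',-}$ and $f_r^2\le2\lambda$, we obtain
\begin{equation}\label{eq:up}
\|y_r\|_H^2\le\|t_r-y_r\|_H^2+2\zeta\le f_r^2\,Q_H(M_{r,c',-})+3\zeta .
\end{equation}

\textit{Step 2: a lower bound on $\|y_{r-1}\|_H$.}
The coefficient of $e=e_{r,c,+}$ in $y_{r-1}$ is $f_r$, and $|y_{r-1}|_1\le3d\sqrt\lambda$. By (a),
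\begin{equation}\label{eq:low}
\begin{aligned}
\|y_{r-1}\|_H^2&\ge f_r^2\|e\|_H^2+2f_r\ip{e}{y_{r-1}-f_re}_H\\
&\ge f_r^2\,Q_H(M_{r,c,+})-(2+6\sqrt2\,d)\lambda\eta\ \ge\ f_r^2\,Q_H(M_{r,c,+})-2\zeta .
\end{aligned}
\end{equation}

Combining \eqref{eq:up}, \eqref{eq:low} and (b) gives $\|y_r\|_H^2\le\frac14\|y_{r-1}\|_H^2+\frac72\zeta$. After $w$ steps,
\[
\|y_{a'+w}\|_H^2\le4^{-w}+5\zeta\le\delta^2 .
\]
Since $L_{a'+w}\subseteq L$, the returned vector is also the projection of $x$ onto $L_{a'+w}$. That subspace contains $x-y_{a'+w}$. Hence the returned vector is within $\delta$ of $x$ in the $H$-norm.
\end{proof}

\subsection{The resulting trade-off}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each draw of the data and each of the two subspaces, consider the following rule. Give the answers above as long as they are admissible, and give exact answers afterwards. This rule is always admissible, so the algorithm is correct with probability at least $2/3$ on each subspace.

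Run the algorithm on both subspaces with the same random bits. By Propositions~\ref{prop:good} and~\ref{prop:admissible}, with probability at least $0.9$ the two runs coincide and \eqref{eq:E0} holds. In that case, Proposition~\ref{prop:values} shows that at most one of the two outputs has error less than $1/4$. The two success probabilities therefore sum to at most $1.1<4/3$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\nu\ge5$ be odd, $\delta=c_0/(100\nu^4)$ and $\Lambda=(240\nu^2)^2$. Let $q^*(\nu,p)$ be the least $q$ such that, for every cone with a $\nu$-barrier and every $x^0$, some successful algorithm uses at most $p$ factorizations and $q$ solves. For every integer $p\ge\ln(40\nu)$,
\[
\Omega\left(\max\Big\{\frac{\nu}{p\log^3\nu},\ \frac{\sqrt\nu}{\log^{3/2}\nu}\Big\}\right)\le q^*(\nu,p)\le\Oh\left(\max\Big\{\frac{\nu\log^2\nu}{p},\ \sqrt\nu\log\nu\Big\}\right).
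\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} bounds both $pq$ and $q^2$ from below by $\Omega(\nu/\log^3\nu)$. For the upper bound, run Algorithm~\ref{alg} with $\epsilon=1/(10\nu)$ and $\phi=\min\{\sqrt\nu,\ p/\ln(40\nu)\}$. By Proposition~\ref{prop:inexact}, its metrics are permitted and its error is at most $1/5$. Its operation counts are those of Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}
One factorization per outer iteration is enough to remove both the condition number and the factor $1/\epsilon$ from the iteration bound of an ADMM-based interior point method. Varying the length of the outer step gives a family of methods that ends at the classical $\sqrt\nu$ bound. For general cones, in the black-box model and at the accuracy of Corollary~\ref{cor:tight}, every member of this family is optimal up to logarithmic factors.

Three questions remain open. Our lower bound does not capture the dependence on $\log(1/\epsilon)$ at higher accuracy. It also leaves room for a better trade-off on particular cones, including the semidefinite cone. Finally, we have not tested Algorithm~\ref{alg} numerically, and a practical version would need an adaptive stopping rule in place of the conservative inner iteration count in \eqref{eq:param}.

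\appendix

\section{Proof of Proposition~\ref{prop:inexact}}\label{app:inexact}
We show by induction that all outer iterations are accurate. Suppose that iterations $0,\dots,k-1$ are accurate and that iteration $k$ is executed, so $\mu_k>\epsilon/4$. The averages do not feed back into the iteration. We may therefore apply Proposition~\ref{prop:feasible} to their exact versions.

\textit{Step 1: the metrics.}
Proposition~\ref{prop:feasible} and \eqref{eq:gap} give $\frac78(\ip{s^0}{x_k}+\ip{s_k}{x^0})\le5\nu$. Both terms are positive, so each is at most $6\nu$. By (B2),
\begin{equation}\label{eq:data}
\|x^0\|_k\le\frac{\ip{s_k}{x^0}}{\mu_k}\le\frac{24\nu}{\epsilon},\qquad\|s^0\|_k^*\le\ip{s^0}{x_k}\le6\nu .
\end{equation}
Let $x,y\in\inte\K$ and $\|u\|_y\le1$. Then $y\pm u\in\K$, and (B2) gives
\[
2\|u\|_x\le\|y+u\|_x+\|y-u\|_x\le2\ip{-\nabla F(x)}{y}.
\]
Taking $(x,y)=(x_k,x^0)$ and then $(x,y)=(x^0,x_k)$ yields $(6\nu)^{-2}H_0\preceq H_k\preceq(24\nu/\epsilon)^2H_0$.

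\textit{Step 2: the inner loop.}
By \eqref{eq:zstar}, the exact inner iterates have $\|z_i\|_k\le24\Delta$. Suppose that a computed iterate $z$ is within $1/256$ of the exact one. The reflection $2\prox_k-I$ is nonexpansive and maps $0$ to $2\sqrt\gamma\,x_k$. Hence
\[
\|2\prox_k(z)-z\|_k\le2\sqrt\nu+24\Delta+1\le27\nu .
\]
With \eqref{eq:data}, the vector projected in \eqref{eq:lin} has norm at most $75\nu/\epsilon$. So $\T_k(z)$ is computed with error at most $150\delta\nu/\epsilon$. Since $\T_k$ is nonexpansive, these errors at most add up. Their sum is at most $150T\delta\nu/\epsilon$, where $T\le3073\nu$. This is at most $1/256$ when $c_0$ is small enough. Induction on $i$ shows that iteration $k$ is accurate.

\textit{Step 3: the output.}
By \eqref{eq:step} and \eqref{eq:data}, $\|x_{k+1}-x^0\|_k\le44\nu/\epsilon$. The error in the computed $r_k^p$ therefore changes the objective value by at most $6\nu\cdot44\delta\nu/\epsilon$, which is at most $\epsilon$ when $c_0\le1/264$. The output is a convex combination of $x^0$ and the corrected points. Its objective value thus differs by at most $\epsilon$ from that of the exact average. By Proposition~\ref{prop:feasible}, the latter is within $\epsilon\nu$ of the optimal value. \hfill$\square$

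\section{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}
The cone $\C$ is the preimage of a semidefinite cone under an injective linear map, so it is closed, convex and pointed. Its interior is given by $V\succ0$ and $S:=U-\sum_jY_jV^{-1}Y_j^T\succ0$. Since $S\preceq U$, the function $G$ tends to infinity at the boundary. Clearly $G(tx)=G(x)-2d\ln t$.

Consider the invertible linear maps
\begin{align*}
(U,V,Y_j)&\mapsto(BUB^T,\ CVC^T,\ BY_jC^T),\\
(U,V,Y_j)&\mapsto\Big(U+\sum_i\big(Z_iY_i^T+Y_iZ_i^T+Z_iVZ_i^T\big),\ V,\ Y_j+Z_jV\Big),
\end{align*}
where $B,C$ are invertible and the $Z_j$ are arbitrary $d\times d$ matrices. The first replaces $S$ by $BSB^T$, and the second leaves $S$ unchanged. Both therefore preserve $\inte\C$ and change $G$ by a constant. Together they move any interior point to $(I,I,0)$. It suffices to check self-concordance there.

Let $\psi(t)=G(I+tU,\ I+tV,\ tY)$. Along this line,
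\[
S=I+tU-t^2\sum_jY_jY_j^T+t^3\sum_jY_jVY_j^T+\Oh(t^4).
\]
Expanding the two logarithms gives
\begin{align*}
\psi'(0)&=-\tr U-\tr V,\qquad\psi''(0)=\|U\|^2+\|V\|^2+2\|Y\|^2,\\
\psi'''(0)&=-2\Big(\tr U^3+\tr V^3+3\sum_j\tr(UY_jY_j^T)+3\sum_j\tr(Y_jVY_j^T)\Big).
\end{align*}
Put $u=\|U\|$, $v=\|V\|$ and $y=\|Y\|$. Then
\[
|\psi'''(0)|\le2\big(u^3+v^3+3(u+v)y^2\big)=2\tr\begin{bmatrix}u&y\\y&v\end{bmatrix}^3\le2\big(u^2+v^2+2y^2\big)^{3/2}=2\psi''(0)^{3/2}.
\]
This proves self-concordance and the stated formulas. \hfill$\square$

\end{document}
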